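\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}{Claim}
\newcommand{\Blue}{\texttt{Blue}}
\newcommand{\Red}{\texttt{Red}}

\title{Escape Sensing Games:\\ Short Proofs of NP-Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an Escape Sensing Game, a blue player orders a set of valuable targets, and a
red player answers by capturing targets with sensors that must recharge between
uses. Boehmer, Han, Xu, and Tambe showed that computing a Stackelberg equilibrium
is NP-hard, even if the recharging time is $3$ and the red player can best
respond in linear time. We give a short proof of this theorem. It reduces from
\textsc{Partition}, uses a single sensor and target values written in binary, and
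consists of one averaging step and one double count. We also shorten the proofs
of the other two hardness theorems for these games, which concern the red
player's best response when the recharging time is part of the input, and the
blue player's best response to greedy sensors.
\end{abstract}

\section{Introduction}
A defender who has no guards left to deploy may still be able to choose the order
in which her assets face an attacker. Boehmer, Han, Xu, and Tambe~\cite{BHXT}
formalized this situation as \emph{Escape Sensing Games} (ESGs), motivated by
convoys that pass through pirate-infested waters. A \emph{blue} player sends
targets down a channel one at a time. A \emph{red} player sees the order and
decides which of its sensors captures which target. A sensor that has just been
used is idle for a while, so one target can shield the targets around it.

The central complexity result of~\cite{BHXT} is that finding the best order is
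NP-hard, even if the recharging time is $3$ and the red player's problem is
solvable in linear time \cite[Theorem~4]{BHXT}. The proof encodes
\textsc{Independent Set} on cubic triangle-free graphs with four kinds of targets
and three kinds of sensors. Most of its work goes into exchange arguments that
determine how an optimal red player divides the targets among its sensors when
the order is arbitrary. With only one sensor there is nothing to divide, and we
show that one sensor is enough.

\subsection{Our Contribution}
Our main contribution is a short proof of the equilibrium theorem, in a form that
also restricts the game to one sensor (Theorem~\ref{thm:main}). By sensing every
fourth target, the red player can always collect a quarter of the total value. To
concede no more, the blue player has to give equal value to the four residue
classes of positions modulo $4$, which is a number partitioning problem. Six
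additional targets ensure that solving this problem is also sufficient. The proof
uses nothing beyond the NP-hardness of \textsc{Partition}, and the linear-time
best response is a one-line recurrence.

Theorem~\ref{thm:main} implies the full statement of \cite[Theorem~4]{BHXT}. The
reduction in~\cite{BHXT} has a further feature that is not part of that
statement: its values are bounded, whereas ours are large numbers written in
binary. To retain this feature as well, we add an independent short reduction
with many sensors and values in $\{1,2\}$ (Proposition~\ref{pr:strong}).

We also simplify the remaining two hardness proofs of~\cite{BHXT}. Deciding
whether the red player can sense all targets is NP-complete when the recharging
time is part of the input (Theorem~\ref{thm:red}). Responding to greedy sensors
is NP-complete for unit values and infinite recharging time
(Theorem~\ref{thm:greedy}). In the latter result, we lower the bounds on the row
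and column sums of the sensing matrix from four to three and two, respectively.

\section{Escape Sensing Games: The Model}\label{sec:model}
We use the model of~\cite{BHXT} and write $[n]=\{1,\dots,n\}$. An ESG between
the players \Blue{} and \Red{} consists of
\begin{enumerate}
  \item a set $T$ of $n$ targets, each with a positive value,
  \item a set $S$ of sensors with a common recharging time
        $\tau\in\mathbb{N}\cup\{\infty\}$, and
  \item a sensing matrix $D\in\{0,1\}^{T\times S}$, where $D_{t,s}=1$ says that
        $s$ \emph{can sense} $t$.
\end{enumerate}
First, \Blue{} picks an \emph{ordering}, that is, a bijection $\sigma\colon
T\to[n]$. We call two distinct targets $t,t'$ \emph{close} if
$|\sigma(t)-\sigma(t')|\le\tau$. Then \Red{} picks a \emph{sensing plan} $\psi$,
which assigns pairwise disjoint sets of targets to the sensors. The plan is
\emph{valid} if every sensor receives only targets that it can sense, no two of
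which are close. \Red{} collects the value of the sensed targets, and \Blue{}
keeps the value $v(\psi)$ of the others.

\paragraph{Objectives and equilibrium}
\textsc{Best Red Response} asks, given $\sigma$, for a valid plan that minimizes
$v(\psi)$. \textsc{Blue Leader Stackelberg Equilibrium} asks for an optimal
solution of $\max_\sigma\min_{\psi\text{ valid for }\sigma}v(\psi)$. In
computational statements, values are rational and written in binary, and
NP-completeness refers to comparing the optimum with a given threshold. All our
constructions clearly take polynomial time.

\section{Related Work}
The closest earlier work is~\cite{BHXT}, to which all three hardness results are
due. We know of no other proof of the equilibrium theorem.

\paragraph{Escape sensing games}
The proof of Theorem~\ref{thm:main} shares no gadget with~\cite{BHXT}, but our
other reductions reuse some of their ideas. Theorem~\ref{thm:red} keeps their
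selection targets, which occupy the unchosen sensors, and their padding by dummy
targets. Proposition~\ref{pr:strong} keeps their device of surrounding a target
by six more valuable ones. Theorem~\ref{thm:greedy} keeps two parts of their
variable gadget: catch sensors, and pairs of dummy targets that compete for a
sensor.

\paragraph{Scheduling}
\Red's problem is a special case of interval scheduling on eligible machines,
which is NP-hard in general~\cite{AS}; see~\cite{HIMS} for its parameterized
complexity. For one machine it is solved by a textbook recurrence
\cite[Section~6.1]{KT}, which we use. Our double count is an instance of the
standard bound on a weighted independent set by a weighted cover with cliques.
Muluk~\cite{Muluk} studies a bilevel interval problem in which the leader selects
intervals instead of ordering them.

\paragraph{Greedy matching}
For $\tau=\infty$, greedy sensors carry out greedy bipartite matching in which
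one side has a fixed ranking and the other arrives in adversarial order. Eden,
Feige, and Feldman~\cite{EFF} study how large a matching a good ranking can
guarantee in this process.

\section{The Hardness of Escape Sensing Games}
We treat \Red's problem first and the equilibrium second. The two proofs are
independent of each other.

\subsection{Finding \Red's Best Response}
A reduction from \textsc{3-Dimensional Matching} needs only five blocks of
targets, separated by padding.

\begin{theorem}[{\cite[Theorem~1]{BHXT}}]\label{thm:red}
With $\tau$ part of the input, \textsc{Best Red Response} is NP-complete, even if
all values are $1$ and the question is whether \Red{} can sense every target.
\end{theorem}
\begin{proof}
A valid plan is a certificate, so the problem is in NP. In the NP-complete
problem \textsc{3-Dimensional Matching}~\cite{GJ}, we are given disjoint sets
$X,Y,Z$ of size $q$ and $m\ge q$ triples from $X\times Y\times Z$, and we ask
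whether some $q$ of the triples cover $X\cup Y\cup Z$.

\paragraph{Construction}
Let $F$ and $F'$ be two new sets of size $m-q$. The targets arrive in five blocks
$X,F,Y,F',Z$, with $m$ dummy targets between each block and the next. Every dummy
has a sensor of its own. Every triple is a sensor that can sense its three
elements and all of $F\cup F'$. Let $\tau=2m$. Then two non-dummy targets are
close exactly if their blocks are equal or consecutive.

\paragraph{Proof of correctness: forward direction}
Given $q$ covering triples, let each of them sense its three elements. Let each
of the other $m-q$ triples sense one target of $F$ and one of $F'$, and let each
dummy be sensed by its own sensor. This valid plan senses every target.

\paragraph{Proof of correctness: backward direction}
Suppose a valid plan senses every target. Two consecutive blocks contain $m$
pairwise close targets, so together they use each of the $m$ triples exactly
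once. The set of triples used on a block is therefore the complement of the set
used on the previous block. Hence the same $q$ triples sense $X$, $Y$, and $Z$,
and so they cover these sets.
\end{proof}

\subsection{Finding the Stackelberg Equilibrium}\label{sec:stack}
We now come to the main result, which implies \cite[Theorem~4]{BHXT}.

\begin{theorem}\label{thm:main}
\textsc{Blue Leader Stackelberg Equilibrium} with values written in binary is
NP-hard, even on instances where $\tau=3$, there is a single sensor, and
\textsc{Best Red Response} is solvable in linear time for every ordering.
\end{theorem}
\begin{proof}
In the NP-complete problem \textsc{Partition}~\cite{GJ}, we are given positive
integers $a_1,\dots,a_m$ and $B$ with $\sum_i a_i=2B$, and we ask whether some of
the $a_i$ sum to $B$.

\paragraph{Construction}
Extend $a_1,\dots,a_m$ by two copies of $B$ and by zeros to a list of $4m$
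\emph{bonuses}. Their sum is $M:=4B$. For each bonus $b$ in the list, create a
target of value $4M+b$. Add six \emph{ramp targets} with values
$M,2M,3M,3M,2M,M$ and bonus zero. The \emph{base value} of a target is its value
minus its bonus, and is a multiple of $M$. There are $n=4m+6$ targets, and their
total value is $16mM+12M+4B=4L$, where
\[
  L:=(n-3)M+B .
\]
The only sensor can sense every target, and $\tau=3$. A valid plan is thus a set
of positions with pairwise differences at least $4$. We show that the
\textsc{Partition} instance has a solution if and only if some ordering limits
\Red{} to at most $L$, that is, secures at least $3L$ for \Blue.

\paragraph{Proof of correctness: forward direction}
A solution splits the bonuses into four groups of size $m$ and sum $B$: take the
two halves of the solution and the two copies of $B$, and fill each up with
zeros. Put three ramp targets at each end, so that the base values read
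\[
  M,\ 2M,\ 3M,\ \underbrace{4M,\ \dots,\ 4M}_{4m},\ 3M,\ 2M,\ M,
\]
and fill the middle by cycling through the four groups. Each residue class of
positions modulo $4$ then has total bonus $B$.

Call four consecutive positions in $[n]$ a \emph{window}. There are $n-3$
windows, and the base value at each position is $M$ times the number of windows
containing it. A valid plan has at most one position in each window, so its base
value is $M$ times the number of windows it meets. If the plan lies within one
residue class, it is therefore worth at most $(n-3)M+B=L$. Otherwise, two
successive positions of the plan differ by at least $5$, and the plan misses a
window between them. Even with all bonuses, it is then worth at most
$(n-4)M+M<L$.

\paragraph{Proof of correctness: backward direction}
Suppose an ordering limits \Red{} to at most $L$. The four residue classes are
valid plans of total value $4L$, so each is worth exactly $L$. The total bonus of
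each class is thus congruent to $B$ modulo $M$. As it lies between $0$ and $M$,
it equals $B$. Some class contains neither of the two added copies of $B$, and
the $a_i$ in this class sum to $B$.

\paragraph{\Red's best response}
Fix any ordering and let $w_p$ be the value at position $p$. The largest value
$f(p)$ that \Red{} can collect from the first $p$ positions satisfies
\[
  f(p)=\max\{f(p-1),\,f(p-4)+w_p\},\qquad f(p)=0\ \text{ for } p\le 0 .
\]
Evaluating this recurrence and tracing it back yields an optimal plan with
$\mathcal{O}(n)$ additions and comparisons.\footnote{The work is also linear when
counted in bits. Each of the $n$ values is at least $M$, while
$n=\mathcal{O}(M)$ implies that every number computed has $\mathcal{O}(\log M)$
bits.}
\end{proof}

A reduction from \textsc{Partition} does not give hardness for small values. The
following complement does, at the price of more sensors. It is not needed for
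Theorem~\ref{thm:main}, and we prove it in Appendix~\ref{app:strong}.

\begin{proposition}\label{pr:strong}
With an unbounded number of sensors, \textsc{Blue Leader Stackelberg Equilibrium}
is NP-hard even on instances where $\tau=3$, all values are $1$ or $2$, and
\textsc{Best Red Response} is solvable in linear time for every ordering.
\end{proposition}

\section{Hardness under Non-Coordinated Sensing}
In the non-coordinated variant of~\cite{BHXT}, the sensors stand along the
channel in a given order and act greedily. Each target in turn is sensed by the
first sensor that can sense it and is not recharging, and it \emph{escapes} if
there is no such sensor. \textsc{Best Blue Response} asks for an ordering of the
targets that maximizes the escaping value. The original hardness proof uses a
restricted form of \textsc{3-Sat}, with seven targets and eight sensors for each
variable. It turns out that \textsc{Independent Set} can be encoded directly.

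\begin{theorem}[{sharpening \cite[Theorem~6]{BHXT}}]\label{thm:greedy}
\textsc{Best Blue Response} is NP-complete, even if $\tau=\infty$, all values are
$1$, and the sensing matrix has row sums at most three and column sums at most
two.
\end{theorem}
\begin{proof}
An ordering is a certificate, so the problem is in NP. It is NP-complete to
decide, given a graph $G=(V,E)$ of maximum degree three and an integer $\ell$,
whether $G$ has an independent set of size $\ell$~\cite{GJS}.

\paragraph{Construction}
The targets are the vertices of $G$ and a dummy $d_{v,e}$ for each edge $e$ and
each endpoint $v$ of $e$. All values are $1$, and $\tau=\infty$, so each sensor
acts at most once. The sensors stand in three groups, in this order:
\begin{enumerate}
  \item for each edge $e=\{u,v\}$, a sensor $c_e$ that can sense $d_{u,e}$ and
        $d_{v,e}$;
  \item for each dummy $d_{v,e}$, a sensor $s_{v,e}$ that can sense $d_{v,e}$ and
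        $v$;
  \item for each dummy, a catch sensor that can sense only this dummy.
\end{enumerate}
The row and column sums are as claimed. No dummy gets past its catch sensor, so
only vertices can escape.

\paragraph{Proof of correctness: forward direction}
Let $I$ be an independent set of size $\ell$. Send first the dummies $d_{u,e}$
with $u\notin I$, then the other dummies, and then the vertices. Consider
$v\in I$ and an edge $e=\{u,v\}$. Since $u\notin I$, the dummy $d_{u,e}$ uses up
$c_e$, and afterwards $d_{v,e}$ uses up $s_{v,e}$. No sensor is left for $v$, so
all $\ell$ vertices of $I$ escape.

\paragraph{Proof of correctness: backward direction}
Take any ordering and any edge $e=\{u,v\}$, where $d_{u,e}$ is sent before
$d_{v,e}$, say. Then $c_e$ senses $d_{u,e}$, so $s_{u,e}$ remains available for
$u$, and $u$ does not escape. Hence the escaping targets form an independent set.
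\end{proof}

\section{Conclusion}
We gave short proofs of the three hardness theorems for Escape Sensing Games. In
particular, computing an equilibrium with recharging time $3$ is hard already
because \Blue{} has to balance values against a single sensor. Our one-sensor
reduction uses large values, and our reduction with small values uses many
sensors. We leave open whether the problem with one sensor and $\tau=3$ admits a
pseudo-polynomial algorithm. Our arguments also do not settle the question
of~\cite{BHXT} whether the general equilibrium problem lies in NP.

\appendix
\section{Additional Material for Section~\ref{sec:stack}}\label{app:strong}

\begin{proof}[Proof of Proposition~\ref{pr:strong}]
We reduce from the NP-complete problem of deciding whether a simple graph
$G=(V,E)$ has a Hamiltonian path~\cite{GJ}.

\paragraph{Construction}
Every edge is a target of value $1$. The other targets have value $2$ and are
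called \emph{guards}: they are the vertices of $G$ and four \emph{private} guards
for each edge. The six guards \emph{of} an edge are its two endpoints and its
four private guards. Each guard $g$ has a sensor $s_g$, which can sense $g$ and
the edges of which $g$ is a guard. Let $\tau=3$.

Given an ordering, call an edge \emph{hidden} if all six of its guards are close
to it. No other target is then close to it. Let $H$ be the set of hidden edges.

\begin{claim}\label{cl:hidden}
For every ordering, a best response of \Red{} leaves \Blue{} exactly $|H|$, and
one can be found in linear time.
\end{claim}
\begin{proof}
If $s_g$ senses a hidden edge, then $g$ stays unsensed. Moreover, $s_g$ senses at
most two hidden edges, one on each side of $g$. Since $g$ has value $2$, every
valid plan leaves \Blue{} at least $|H|$.

We now build a plan that senses everything outside $H$. Each guard goes to its
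own sensor. An edge that is not close to one of its private guards goes to the
sensor of that guard. Call the remaining edges outside $H$ \emph{crowded}. If two
crowded edges are close to each other, then they and their eight private guards
fill the at most ten positions within distance $3$ of either edge. Neither is
then close to a vertex or to a third edge, and we give them to the sensors of two
different vertices, one endpoint of each. Any other crowded edge, not being
hidden, has an endpoint that is not close to it, and goes to the sensor of that
endpoint. No sensor receives two close targets, and each assignment takes
constant time.
\end{proof}

By Claim~\ref{cl:hidden}, it remains to show that $G$ has a Hamiltonian path if
and only if some ordering has $|H|\ge|V|-1$.

\paragraph{Proof of correctness: forward direction}
List the vertices along a Hamiltonian path. Between each two successive vertices,
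insert the edge joining them, with two of its private guards on either side.
Append all other targets. The $|V|-1$ edges of the path are hidden.

\paragraph{Proof of correctness: backward direction}
List the hidden edges by position. Any two of them are at distance at least $4$.
Two that share a vertex are at distance at most $6$, and so they are successive
in the list. Thus no three hidden edges share a vertex. Also, $H$ contains no
cycle, because the earliest edge of a cycle would share a vertex with each of two
later edges. Hence $(V,H)$ is a disjoint union of paths, and if $|H|\ge|V|-1$, it
is a Hamiltonian path.
\end{proof}

\end{document}
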